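# A SEQUENTIAL QUADRATIC PROGRAMMING ALGORITHM WITH LAGRANGIAN GRADIENT SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP-GS method of Curtis and Overton for nonconvex, nonsmooth constrained optimization samples the gradient of each problem function separately. The condition that it guarantees at cluster points is weaker than Clarke's Lagrange multiplier rule. We give a safeguarded variant that samples only the gradient of the Lagrangian, at $n+1$ points per iteration. For locally Lipschitz data and bounded iterates, one of two outcomes occurs with probability one. Either the penalty parameter settles and every cluster point is feasible and satisfies Clarke's rule, or it tends to zero and every cluster point is stationary for the constraint violation, at least one with a nonzero multiplier. If the data are also semialgebraic and the exponent in the stationarity tolerance is less than two, then the iterates converge to a single point, with no constraint qualification. Semialgebraic examples show that the original method guarantees neither the multiplier rule nor a single limit.

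**Key words.** nonsmooth optimization, constrained optimization, sequential quadratic programming, gradient sampling, multiplier rule, Łojasiewicz inequality

**AMS subject classifications.** 49J52, 65K05, 90C26, 90C30, 90C55

## 1. Introduction.

The subject of this paper is the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c=(c^1,\dots,c^m):\mathbb R^n\to\mathbb R^m$ are locally Lipschitz. An equality is written as two inequalities. With $\partial$ denoting the Clarke subdifferential, the basic necessary condition is Clarke's multiplier rule [8, Proposition 6.4.4]: at a calm local minimizer $x$ there is $\lambda\ge0$ with

$$0\in\partial(f+\lambda^Tc)(x),\qquad \lambda^jc^j(x)=0,\quad j=1,\dots,m. \tag{1.2}$$

Gradient sampling (GS) [5, 14] minimizes a nonsmooth function using gradients drawn at random from a ball around the iterate. Curtis and Overton [9] extended it to (1.1) by combining it with sequential quadratic programming (SQP) and the penalty function

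$$\phi_\rho(x):=\rho f(x)+v(x),\qquad v(x):=\sum_{j=1}^m\max\{c^j(x),0\}.$$

Their main result [9, Theorem 3.3] assumes continuous differentiability on open dense sets, boundedness of the functions and gradients on a convex set containing the run, and uniformly positive definite and bounded Hessian approximations. (Proofs of this kind also need the open sets to have full measure; see [4].) It asserts that, with probability one, one of the following holds.

(a) The parameter $\rho$ settles, all cluster points are stationary for $\phi_\rho$, and the cluster points of a particular subsequence are feasible.

(b) The parameter $\rho$ tends to zero, and all cluster points are stationary for $v$.

The rule (1.2) motivates their method [9, Theorem 2.2]. At a feasible point in case (a), however, their notion of stationarity gives only

$$0\in\partial f(x)+\sum_{j=1}^m\lambda^j\partial c^j(x),\qquad\lambda\ge0,\qquad \lambda^jc^j(x)=0. \tag{1.3}$$

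Condition (1.2) implies (1.3) by the sum rule. The converse fails, because (1.3) may combine gradients from opposite sides of a kink that cancels in the Lagrangian. In case (b), the conclusion holds trivially at every feasible point. In neither case is the sequence of iterates shown to converge.

We modify the method so that the only function sampled is the Lagrangian. The resulting Theorem 3.4 improves on [9, Theorem 3.3] as follows.

- In case (a), *every* cluster point is feasible and satisfies (1.2).
- In case (b), the cluster points of the iterates at which $\rho$ is reduced carry a *nonzero* multiplier. For bounded iterates, this case therefore requires an infeasible stationary point or the failure of a weak constraint qualification.
- An iteration samples $n+1$ gradients of one function, in place of $n+1$ gradients of each of $m+1$ functions.
- Local Lipschitz continuity is the only smoothness assumed, and no bounds are placed on the Hessian approximations. A boundedness assumption on the run remains.
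- For semialgebraic or, more generally, tame data, and a tolerance exponent $\sigma<2$, bounded iterates converge to one point in both cases.

These gains require a change of algorithm. We show that the method of [9] can converge to a point at which (1.2) fails, and that its bounded iterates can oscillate forever on a semialgebraic problem.

Several other methods address (1.1). They include a feasible version of SQP-GS [19], smoothing SQP methods [21], and a penalty method built on a sequential optimality condition [13]. Grimmer and Jia [12], building on work including [10], bound the cost of reaching approximate Fritz John and KKT points of Lipschitz problems from a feasible start. Their conditions are of the separated type (1.3). We know of no earlier implementable method for general Lipschitz data whose cluster points are proved to satisfy (1.2). On convergence of iterates, the closest work is that of Bolte and Pauwels [3], who treat SQP methods for smooth semialgebraic problems under a qualification condition. For the unconstrained subgradient method, see [7, 16].

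Several of our ingredients are borrowed. Deriving a multiplier rule from a smooth penalty is classical [2, 17], and the smoothed $\ell_1$ penalty appears in [18]. Our subproblem is of stabilized type [20], and our update for $\rho$ is in the spirit of steering rules [6]. The limited line search and the argument that covers all cluster points are due to Kiwiel [14]. The passage from a gradient inequality to finite length is Łojasiewicz's; see [1, 15].

Section 2 develops the algorithm, and section 3 proves the main theorem. Section 4 contains the results on the original method. Section 5 records what remains open.

## 2. SQP with Lagrangian GS.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B_\epsilon(x)$ is the closed ball of radius $\epsilon$ about $x$, $c^0:=f$, and

$$L_\rho(x,\lambda):=\rho f(x)+\lambda^Tc(x).$$

### 2.1. Search direction calculation.

To obtain (1.2), all sampled gradients must use the same multiplier. We select it by rounding the corner of the penalty at the scale of the sampling radius. Let

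$$h_\epsilon(t):=\max_{0\le\lambda\le1}\{\lambda t-\tfrac12\epsilon\lambda^2\}.$$

Its derivative $h_\epsilon'(t)=\min\{1,\max\{0,t/\epsilon\}\}$ is $(1/\epsilon)$-Lipschitz. Also $h_0(t)=\max\{t,0\}$, and

$$0\le h_\epsilon\le h_{\epsilon'}\le h_\epsilon+\tfrac12(\epsilon-\epsilon')\qquad\text{for }0\le\epsilon'\le\epsilon. \tag{2.1}$$

At an iterate $x_k$ with penalty parameter $\rho_k$ and sampling radius $\epsilon_k$, the merit function and the multiplier are

$$\psi_k(x):=\rho_kf(x)+\sum_{j=1}^mh_{\epsilon_k}(c^j(x)),\qquad \lambda_k^j:=h'_{\epsilon_k}(c^j(x_k)). \tag{2.2}$$

We draw $y_{k,1},\dots,y_{k,p}$ independently and uniformly from $\mathbb B_{\epsilon_k}(x_k)$. By Rademacher's theorem, all problem functions are almost surely differentiable at these points. Set

$$\mathcal G_k:=\{\nabla_xL_{\rho_k}(y_{k,i},\lambda_k):1\le i\le p\},\qquad g_k:=\operatorname*{argmin}_{g\in\operatorname{conv}\mathcal G_k}\|g\|. \tag{2.3}$$

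Let $A_k$ be the Jacobian of $c$ at $y_{k,1}$, and let $H_k\succ0$. The search direction $d_k$ is obtained from the quadratic program

$$\begin{aligned}\min_{d,z,r,w}\ \ &z-\lambda_k^TA_kd+\sum_{j=1}^m r^j+\frac{\|w\|^2}{2\epsilon_k}+\tfrac12d^TH_kd\\ \text{s.t.}\ \ &g^Td\le z\ \ \forall g\in\mathcal G_k,\qquad c(x_k)+A_kd\le r+w,\qquad r\ge0.\end{aligned} \tag{2.4}$$

Minimizing over $(r,w)$ produces the terms $h_{\epsilon_k}((c(x_k)+A_kd)^j)$. Thus, for smooth data and sample points equal to $x_k$, (2.4) is the usual SQP model of $\psi_k$.

Apart from bounds, (2.4) has $p+m$ constraints, whereas the subproblem of [9] has $(p+1)(m+1)$. Each element of $\mathcal G_k$ is the gradient of one scalar function, which involves only $f$ and the constraints violated at $x_k$.

### 2.2. Algorithm description.

A trial point $x$ is accepted if

$$\psi_k(x_k)-\psi_k(x)\ \ge\ \eta\,\|x-x_k\|\max\{\|g_k\|,\|x-x_k\|\}. \tag{2.5}$$

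We search first along $d_k$ and then, if necessary, along $-g_k$. Parameters that are not explicitly changed keep their values.

**Algorithm 2.1. SQP with Lagrangian gradient sampling.**

1. (Initialization) Choose $x_0\in\mathbb R^n$; $\epsilon_0,\rho_0\in(0,1]$; $p\ge n+1$; $\eta,\gamma\in(0,1)$; $\kappa,\nu,\sigma>0$; and $0<\beta_\epsilon<\beta_\rho<1$. Set $k\leftarrow0$.
2. (Gradient sampling) Compute $\lambda_k$, $\mathcal G_k$, and $g_k$ from (2.2) and (2.3).
3. (Parameter update) If $\max_{j\ge1}c^j(x_k)\ge\epsilon_k$ and $\|g_k\|\le\kappa\rho_k$, set $\rho_{k+1}\leftarrow\beta_\rho\rho_k$ and $\epsilon_{k+1}\leftarrow\beta_\epsilon\epsilon_k$. Otherwise, if $\|g_k\|^2\le\nu\epsilon_k^\sigma$, set $\epsilon_{k+1}\leftarrow\beta_\epsilon\epsilon_k$. If either update was made, set $x_{k+1}\leftarrow x_k$ and go to step 6.
4. (Search direction calculation) Compute $d_k$ from (2.4).
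5. (Line search) For $\alpha=1,\gamma,\gamma^2,\dots$, try $x_k+\alpha d_k$ while $\alpha\|d_k\|\ge\epsilon_k\|g_k\|$. Then, for $\alpha=1,\gamma,\gamma^2,\dots$, try $x_k-\alpha g_k$ while $\alpha\ge\epsilon_k/(k+1)$. Let $x_{k+1}$ be the first trial point satisfying (2.5), or $x_k$ if there is none.
6. (Iteration increment) Increase $k$ by one and return to step 2.

Every iteration is finite, and the iterates need not be points of differentiability. We write $K$ for the set of iterations that reduce $\epsilon_k$, and $K_\rho\subset K$ for those that also reduce $\rho_k$.

The step along $-g_k$ plays the role of the Cauchy step in a trust region method. Our analysis rests on this safeguard and on (2.5), and it uses no property of $d_k$. Hence $H_k$ may be any quasi-Newton matrix, and $d_k$ may instead be computed from the subproblem of [9].

## 3. Global convergence.

Our first assumption concerns the data, and our second concerns the run.

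**Assumption 3.1.** The functions $f,c^1,\dots,c^m$ are locally Lipschitz on $\mathbb R^n$.

**Assumption 3.2.** All balls $\mathbb B_{\epsilon_k}(x_k)$ lie in a fixed closed set $X$ on which $f$ is bounded below and $f,c^1,\dots,c^m$ are Lipschitz. We let $M>0$ bound the sum of their Lipschitz constants.

Assumption 3.2 describes an event, which need not have probability one. Letting $X$ range over the balls about the origin with integer radius covers all bounded runs.

We call the data *tame* if their restrictions to every closed ball are definable in one polynomially bounded o-minimal structure on the real field [11]. Semialgebraic functions and continuous subanalytic functions are tame. Define

$$\Lambda(x):=\{\lambda\in[0,1]^m:\ \lambda^j=0\text{ if }c^j(x)<0,\ \ \lambda^j=1\text{ if }c^j(x)>0\}.$$

**Definition 3.3.** *A point $\bar x$ is* L-stationary *for $\phi_\rho$ if $0\in\partial_xL_\rho(\bar x,\lambda)$ for some $\lambda\in\Lambda(\bar x)$. It is* degenerate *if this holds with $\rho=0$ and some $\lambda\ne0$ such that $\bar x$ is a limit of points at which $c^j>0$ for all $j$ with $\lambda^j>0$.*

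By the sum rule, L-stationarity implies $0\in\rho\,\partial f(\bar x)+\sum_j\lambda^j\partial c^j(\bar x)$ with $\lambda\in\Lambda(\bar x)$. This is the stationarity of [9] when the sets of smoothness there have full measure. At a feasible point, nondegeneracy is a nonsmooth form of quasinormality [2]. Writing an equality as two inequalities does not in itself cause degeneracy, since the two cannot be violated together.

**Theorem 3.4.** *Let Assumption 3.1 hold, and set $N:=2\sigma(2n+1)(n+1)$. Almost every run of Algorithm 2.1 that satisfies Assumption 3.2 has $\epsilon_k=O(k^{-1/(N+\sigma+2)})$ and falls under one of the following cases.*

*(a) $\rho_k=\rho_*>0$ for all large $k$. Every cluster point of $\{x_k\}$ is feasible and L-stationary for $\phi_{\rho_*}$, and so satisfies the multiplier rule (1.2).*

*(b) $\rho_k\to0$. Every cluster point of $\{x_k\}$ is L-stationary for $\phi_0=v$, and every cluster point of $\{x_k\}_{k\in K_\rho}$ is degenerate.*

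*Almost every such run also has the following property.*

*(c) If the data are tame, $\sigma<2$, and $\{x_k\}$ is bounded, then $\sum_k\|x_{k+1}-x_k\|<\infty$, so $x_k$ converges to a point $x_*$. In case (a), $\|x_k-x_*\|=O(k^{-a})$ for some $a>0$ that may depend on the run. In case (b), $x_*$ is degenerate.*

In particular, if the problem has no degenerate points, then almost every bounded run falls under (a).

We begin with a quantity that decreases even when the parameters change.

**Lemma 3.5.** *Let $P_k:=\psi_k(x_k)-\rho_k\inf_Xf+m\epsilon_k/2$. If $x_k\in X$, then $P_k\ge0$ and*

$$P_k-P_{k+1}\ge\eta\|g_k\|\,\|x_{k+1}-x_k\|.$$

*Proof.* Nonnegativity follows from $h_\epsilon\ge0$. For $k\notin K$, the inequality follows from (2.5). For $k\in K$, we have $x_{k+1}=x_k$. Lowering $\rho$ does not increase $\rho(f(x_k)-\inf_Xf)$, and by (2.1) lowering $\epsilon$ does not increase $h_\epsilon+\epsilon/2$. ∎

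The next lemma replaces the usual appeal to continuity of the gradients. Its idea is that gradient values which are rarely sampled have little effect on function values.

**Lemma 3.6.** *There are constants $k_0,\theta_1,\theta_2>0$, depending only on $n$, $M$, and the parameters, with the following property. Suppose $k\ge k_0$ and $\mathbb B_{\epsilon_k}(x_k)\subset X$. Then, conditionally on the previous iterations, with probability at least $\theta_1\epsilon_k^N$ we have*

$$k\in K\qquad\text{or}\qquad P_k-P_{k+1}\ge\theta_2\epsilon_k^{1+\sigma}. \tag{3.1}$$

*Proof.* Write $x=x_k$, $\epsilon=\epsilon_k$, and $\ell=L_{\rho_k}(\cdot,\lambda_k)$. The function $\ell$ is $M$-Lipschitz on $\mathbb B_\epsilon(x)$. The constants $C_i$ below depend only on $n$, $M$, and the parameters.

Let $\delta\in(0,\frac12]$. Partition $\mathbb B_M(0)$ into at most $C_0\delta^{-n}$ Borel cells of diameter at most $\delta$. Call a cell *heavy* if it contains $\nabla\ell(y)$ with probability at least $\delta^{2n+1}/C_0$ when $y$ is uniform in $\mathbb B_\epsilon(x)$. The other cells have total probability at most $\delta^{n+1}\le\frac12$. Let $\Gamma$ consist of one point from each heavy cell.

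Let $\|s\|\le\epsilon/2$, and let $u$ be uniform in $\mathbb B_{\delta\epsilon}(0)$. Lipschitz continuity and Fubini's theorem give

$$\ell(x+s)-\ell(x)\le2M\delta\epsilon+\int_0^1\mathbb E\big[\nabla\ell(x+ts+u)^Ts\big]\,dt.$$

The point $x+ts+u$ is uniform in a subset of $\mathbb B_\epsilon(x)$ of relative volume $\delta^n$. The gradient there consequently misses the heavy cells with probability at most $\delta$. Hence

$$\ell(x+s)-\ell(x)\le\max_{\xi\in\Gamma}\xi^Ts+C_1\delta\epsilon. \tag{3.2}$$

Let $g_*$ be the shortest vector in $\operatorname{conv}\Gamma$. By Carathéodory's theorem, it is a convex combination of $n+1$ points of $\Gamma$, with repetition allowed. Consider the event that the first $n+1$ sampled gradients lie in the respective cells of these points and the remaining ones lie in heavy cells. Its probability is at least

$$2^{-p}(\delta^{2n+1}/C_0)^{n+1}. \tag{3.3}$$

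On this event, $\|g_k\|\le\|g_*\|+\delta$, and $\|g_k-g'\|\le\delta$ for some $g'\in\operatorname{conv}\Gamma$. Since $\xi^Tg_*\ge\|g_*\|^2$ for all $\xi\in\operatorname{conv}\Gamma$,

$$\|g'-g_*\|^2\le\|g'\|^2-\|g_*\|^2\le4M\delta.$$

It follows that $\xi^Tg_k\ge\|g_k\|^2-C_2\sqrt\delta$ for all $\xi\in\Gamma$.

Put $\bar\alpha:=\min\{1,1/(2M),(1-\eta)/M^2\}$, and let $\alpha$ be the power of $\gamma$ in $(\gamma\bar\alpha\epsilon,\bar\alpha\epsilon]$. Then $s=-\alpha g_k$ has norm at most $\epsilon/2$. By the Lipschitz continuity of $h_\epsilon'$ and (3.2),

$$\psi_k(x+s)-\psi_k(x)\le\ell(x+s)-\ell(x)+\frac{M^2\|s\|^2}{2\epsilon}\le-\alpha\Big(\frac{1+\eta}2\|g_k\|^2-C_3\sqrt\delta\Big).$$

Choose $\delta$ to be a constant multiple of $\epsilon^{2\sigma}$, small enough that $\delta\le\frac12$ and $C_3\sqrt\delta\le\frac12(1-\eta)\nu\epsilon^\sigma$. Then (3.3) has the form $\theta_1\epsilon^N$.

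Suppose the event occurs and $k\notin K$. Then $\|g_k\|^2>\nu\epsilon^\sigma$, so $x-\alpha g_k$ satisfies (2.5). For $k\ge k_0:=1/(\gamma\bar\alpha)$, this point is on the list of trial points in step 5. It and all its predecessors are at distance at least $\gamma\bar\alpha\epsilon\|g_k\|$ from $x$. The accepted point therefore lowers $\psi_k$ by at least $\eta\gamma\bar\alpha\nu\epsilon^{1+\sigma}$. ∎

**Lemma 3.7.** *Almost every run satisfying Assumption 3.2 has $\epsilon_k=O(k^{-1/(N+\sigma+2)})$.*

*Proof.* Let $T\le\infty$ be the first $k$ with $\mathbb B_{\epsilon_k}(x_k)\not\subset X$. Put $e_l:=\epsilon_0\beta_\epsilon^l$, and let $n_l$ count the indices $k_0\le k<T$ with $\epsilon_k=e_l$. Whether $k$ is counted is known before its sample is drawn.

By Lemma 3.5, at most $2+P_0/(\theta_2e_l^{1+\sigma})$ of these indices satisfy (3.1). The term $2$ allows for one index in $K$ and for $k=T-1$. By Lemma 3.6, the expected number satisfying (3.1) is at least $\theta_1e_l^N\,\mathbb E[n_l]$. Thus $\mathbb E[n_l]=O(e_l^{-N-\sigma-1})$.

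Consequently $\sum_le_l^{N+\sigma+2}n_l$ has finite expectation, and almost surely $n_l=O(e_l^{-N-\sigma-2})$. If $T=\infty$ and $\epsilon_k=e_l$, then $k\le k_0+\sum_{i\le l}n_i=O(\epsilon_k^{-N-\sigma-2})$. ∎

The first part of the next lemma is where the common multiplier is used. The second part follows [14].

**Lemma 3.8.** *Consider a run that satisfies Assumption 3.2 and has $\epsilon_k\to0$. Let $\rho_*:=\lim_k\rho_k$.*

*(i) If $(x_k,\lambda_k,g_k)\to(\bar x,\lambda,0)$ along a subsequence, then $\lambda\in\Lambda(\bar x)$ and $0\in\partial_xL_{\rho_*}(\bar x,\lambda)$.*

*(ii) Every cluster point $\bar x$ of $\{x_k\}$ admits such a subsequence.*

*Proof.* (i) The inclusion $\lambda\in\Lambda(\bar x)$ follows from (2.2) and $\epsilon_k\to0$. At the sample points, the gradients of $L_{\rho_k}(\cdot,\lambda_k)$ and of the fixed function $L_{\rho_*}(\cdot,\lambda)$ differ by at most $M\max\{|\rho_k-\rho_*|,\|\lambda_k-\lambda\|_\infty\}$.

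Fix $r>0$. Upper semicontinuity of the Clarke subdifferential gives $\mathcal G_k\subset\partial_xL_{\rho_*}(\bar x,\lambda)+\mathbb B_r(0)$ for large $k$ in the subsequence. The set on the right is closed and convex, so it contains $g_k$ and the limit $0$. Now let $r\downarrow0$.

(ii) The set $K$ is infinite, and $g_k\to0$ along $K$ by step 3. Here we use that $\rho_k\to0$ if $K_\rho$ is infinite.

Suppose the claim fails. As $\{\lambda_k\}$ is bounded, there are $r>0$ and $k_1$ such that $\|g_k\|>r$ whenever $k\ge k_1$ and $x_k\in\mathbb B_r(\bar x)$. By Lemma 3.5, the sum of $\|x_{k+1}-x_k\|$ over these $k$ is finite. Increase $k_1$ so that this sum and $\|x_{k_1}-\bar x\|$ are both less than $r/2$. By induction, all later iterates lie in $\mathbb B_r(\bar x)$. Then $\|g_k\|>r$ for all $k\ge k_1$, a contradiction. ∎

For part (c), we use the following facts about a polynomially bounded o-minimal structure [11].

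- Sets described by first-order formulas in definable sets are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function $u:(0,t_1)\to\mathbb R$ is $C^1$ and monotone near $0$. It either vanishes near $0$ or is asymptotic to $Ct^r$ for some $C\ne0$ and $r\in\mathbb R$.

In the last case, $tu'(t)/u(t)$ is definable and so has a limit in $[-\infty,\infty]$. By l'Hôpital's rule applied to $\log|u|/\log t$, this limit is $r$. Every definable $u$ therefore satisfies

$$u'(t)=O(|u(t)|/t)\qquad\text{as }t\downarrow0. \tag{3.4}$$

We need a gradient inequality in which the coefficients may be arbitrarily large, since $\lambda_k/\rho_k$ is unbounded in case (b).

**Lemma 3.9.** *Let the data be locally Lipschitz and tame. Fix a closed ball $B$, a positive integer $q$, a rational $b\in(0,1)$, $\omega\in\mathbb R^{m+1}$, and $\bar F\in\mathbb R$. There are $t_0>0$ and $\vartheta\in(0,1)$ with the following property.*

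*Let $x\in B$ and $\epsilon\ge0$. For $0\le j\le m$ and $1\le i\le q$, let $\mu_i^j\in\mathbb R$, and let $y_i^j\in B\cap\mathbb B_\epsilon(x)$ be a point of differentiability of $c^j$. Set*

$$t:=\Big|\sum_j\omega^jc^j(x)-\bar F\Big|,\qquad g:=\sum_{i,j}\mu_i^j\nabla c^j(y_i^j),$$

$$R:=\epsilon\sum_{i,j}|\mu_i^j|+\sum_j\Big|\omega^j-\sum_i\mu_i^j\Big|\,|c^j(x)|.$$

*If $t\le t_0$, then $t\le\max\{R^b,\|g\|^{1/\vartheta}\}$.*

*Proof.* For $t>0$, let $S(t)$ be the set of tuples $(x,\epsilon,\mu,y)$ as above that give this value of $t$ and satisfy $R\le t^{1/b}$. This family is definable. It suffices to show that $\|g\|\ge t^\vartheta$ on $S(t)$ for small $t$.

If $S(t)$ is empty for all small $t$, we are done. Otherwise it is nonempty for all small $t$, and we select a tuple definably with $\|g(t)\|\le\inf_{S(t)}\|g\|+t$. Primes denote derivatives in $t$ along this selection.

Fix $i,j$, and write $y=y_i^j$. Both $y-x$ and $c^j(y)-c^j(x)$ are definable and $O(\epsilon)$, so their derivatives are $O(\epsilon/t)$ by (3.4). The chain rule applies at $y$, and $\nabla c^j(y)$ is bounded. Hence

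$$\nabla c^j(y)^Tx'=(c^j\circ y)'+O(\epsilon/t)=(c^j\circ x)'+O(\epsilon/t).$$

Multiply by $\mu_i^j$ and sum. Since $(c^j\circ x)'=O(|c^j(x)|/t)$ by (3.4), and $R/t\to0$,

$$g^Tx'=\sum_j\omega^j(c^j\circ x)'+O(R/t)=\pm1+o(1).$$

The bounded curve $x(t)$ has a limit $x(0)$, and $x(t)-x(0)=O(t^r)$ for some $r\in(0,1)$. By (3.4), $x'=O(t^{r-1})$. Thus $\|g(t)\|$ is at least a positive multiple of $t^{1-r}$. For small $t$, this gives $\inf_{S(t)}\|g\|\ge t^{1-r/2}$. ∎

*Proof of Theorem 3.4.* Lemma 3.7 gives the bound on $\epsilon_k$. Fix a run on which this bound holds and all sampled gradients exist. The rest of the argument is deterministic. By Lemma 3.8, every cluster point is L-stationary for $\phi_{\rho_*}$, where $\rho_*=\lim_k\rho_k$.

Suppose $K_\rho$ is finite, so that $\rho_*>0$. Take a cluster point $\bar x$ and a subsequence as in Lemma 3.8. Far along it, $\|g_k\|\le\kappa\rho_k$ and $k\notin K_\rho$, so $\max_{j\ge1}c^j(x_k)<\epsilon_k$. Thus $\bar x$ is feasible, and (1.2) holds with multiplier $\lambda/\rho_*$. This proves (a).

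Suppose $K_\rho$ is infinite, so that $\rho_*=0$. Along $K_\rho$, we have $g_k\to0$ and $\|\lambda_k\|_\infty=1$. Also, $\lambda_k^j>0$ only if $c^j(x_k)>0$. By Lemma 3.8(i), every cluster point of this subsequence is degenerate. This proves (b).

We prove (c) in four steps. Constants, denoted by $C$, may depend on the run and are enlarged to cover finitely many initial indices.

In case (a), boundedness gives $v(x_k)\to v_*:=0$. In case (b), $P_k-v(x_k)\to0$, so $v(x_k)$ has a limit $v_*\ge0$ by Lemma 3.5. Define

$$\Phi_k:=\frac{\psi_k(x_k)-v_*}{\rho_k},\qquad\tau_k:=\frac{\epsilon_k}{\rho_k},\qquad\chi_k:=\frac{\|g_k\|}{\rho_k}.$$

By (2.1),

$$\Phi_k=f(x_k)+\frac{v(x_k)-v_*}{\rho_k}+O(\tau_k). \tag{3.5}$$

Each $k\in K$ multiplies $\tau_k$ by at most $\beta_\epsilon/\beta_\rho<1$. Moreover, $\epsilon_k\le C\rho_k^r$ with $r:=\log\beta_\epsilon/\log\beta_\rho>1$. Fix a rational $b<1$ with $b>\max\{\sigma/2,1/r\}$. Let $w_1,\dots,w_p$ be convex weights that express $g_k$ in terms of $\mathcal G_k$. We apply Lemma 3.9 with $y_i^j=y_{k,i}$ and a ball $B$ containing all sampling balls.

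*Step 1: the violation when $\rho$ is reduced.* We claim that, for some $a_1>0$,

$$|v(x_k)-v_*|\le C\rho_k^{1+a_1}\qquad(k\in K_\rho). \tag{3.6}$$

Take $\bar F=v_*$ and $\omega^0=\mu_i^0=0$. For $j\ge1$, take $\mu_i^j=w_i\lambda_k^j$, and let $\omega^j$ be $1$ if $c^j(x_k)>0$ and $0$ otherwise. Only finitely many $\omega$ occur, so one pair $(t_0,\vartheta)$ serves for all of them.

We have $\omega^j\ne\lambda_k^j$ only if $0<c^j(x_k)<\epsilon_k$. Hence $R\le2m\epsilon_k\le C\rho_k^r$. Also $\|g\|\le\|g_k\|+M\rho_k\le(\kappa+M)\rho_k$. Since $br>1$ and $1/\vartheta>1$, Lemma 3.9 gives (3.6).

*Step 2: convergence of $\Phi_k$.* For $k\in K$, let $J_k:=|\Phi_{k+1}-\Phi_k|$. By (3.5) and (3.6), $J_k\le C\tau_k$ on $K\setminus K_\rho$, and $J_k\le C(\tau_k+\rho_k^{a_1})$ on $K_\rho$. Since $\tau_k$ decays geometrically along $K$, and $\rho_k$ does so along $K_\rho$,

$$\sum_{k\in K}J_k^s<\infty\qquad\text{for every }s>0. \tag{3.7}$$

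The sequence $\Phi_k+\sum_{i\in K,\,i\ge k}J_i$ is nonincreasing. In case (a), $\Phi_k\ge f(x_k)$. In case (b), $\Phi_k$ is bounded along $K_\rho$ by (3.5) and (3.6). In both cases, therefore, $\Phi_k$ has a finite limit $\Phi_*$. Put $t_k:=\Phi_k-\Phi_*$. This number may be negative.

*Step 3: a gradient inequality along the run.* First consider the indices with $\max_{j\ge1}c^j(x_k)<\epsilon_k$. If $v_*>0$, there are only finitely many. If $v_*=0$, then $|\Phi_k-f(x_k)|\le m\tau_k$ at these indices.

Take $\omega=(1,0,\dots,0)$, $\bar F=\Phi_*$, $\mu_i^0=w_i$, and $\mu_i^j=w_i\lambda_k^j/\rho_k$ for $j\ge1$. Then $\|g\|=\chi_k$. Also $R\le C\tau_k$, because $\lambda_k^j|c^j(x_k)|\le\epsilon_k$. Lemma 3.9 yields $\vartheta_1\in(0,1)$ such that

$$|t_k|\le C\big(\tau_k^b+\chi_k^{1/\vartheta_1}\big)\qquad\text{whenever }\max_{j\ge1}c^j(x_k)<\epsilon_k. \tag{3.8}$$

Now let $k\notin K$. Since $\rho_k\le1$ and $\sigma<2$, we have $\chi_k^2>\nu\epsilon_k^\sigma/\rho_k^2\ge\nu\tau_k^\sigma$. Hence $\tau_k^b\le C\chi_k^{2b/\sigma}$. If the condition in (3.8) fails, then $\chi_k>\kappa$, because $k\notin K_\rho$. As $\{t_k\}$ is bounded, in either event we obtain

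$$|t_k|^\vartheta\le C\chi_k\qquad(k\notin K),\qquad\text{where }\vartheta:=\max\{\tfrac12,\vartheta_1,\tfrac{\sigma}{2b}\}<1. \tag{3.9}$$

*Step 4: summation.* Suppose $x_{k+1}\ne x_k$, and let $\delta_k:=t_k-t_{k+1}>0$. Condition (2.5) gives both $\delta_k\ge\eta\chi_k\|x_{k+1}-x_k\|$ and $\delta_k\ge\eta\|x_{k+1}-x_k\|^2$. Thus

$$\|x_{k+1}-x_k\|\le\frac{C\delta_k}{\max\{\chi_k,\sqrt{\delta_k}\}}.$$

For $t\in[t_{k+1},t_k]$, (3.9) and the boundedness of $\delta_k$ give $|t|^\vartheta\le|t_k|^\vartheta+\delta_k^\vartheta\le C\max\{\chi_k,\sqrt{\delta_k}\}$. With $\Psi(t):=\operatorname{sign}(t)|t|^{1-\vartheta}$, we conclude that

$$\|x_{k+1}-x_k\|\le C\int_{t_{k+1}}^{t_k}|t|^{-\vartheta}\,dt=\frac{C}{1-\vartheta}\big(\Psi(t_k)-\Psi(t_{k+1})\big).$$

The same bound is trivial for the other $k\notin K$. For $k\in K$, the iterate does not move, and $|\Psi(t_{k+1})-\Psi(t_k)|\le2J_k^{1-\vartheta}$. Summing gives

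$$\sum_{i\ge k}\|x_{i+1}-x_i\|\le C\Big(|t_k|^{1-\vartheta}+\sum_{i\in K,\,i\ge k}J_i^{1-\vartheta}\Big), \tag{3.10}$$

which is finite by (3.7). Hence $x_k$ converges. In case (b), its limit is degenerate by what we have already proved.

In case (a), every large $k\in K$ has $\|g_k\|^2\le\nu\epsilon_k^\sigma\le\kappa^2\rho_*^2$ and $k\notin K_\rho$, so (3.8) applies. The right side of (3.10) is then $O(\epsilon_k^{a_2})$ for some $a_2>0$. For a general large $k$, apply this bound at the last index $k'<k$ in $K$, where $\epsilon_{k'}=\epsilon_k/\beta_\epsilon$. We obtain $\|x_k-x_*\|=O(\epsilon_k^{a_2})$, and Lemma 3.7 gives the stated rate. ∎

## 4. Comparison with SQP-GS.

We first recall the iteration of [9, Algorithm 2.1]. For each $j=0,\dots,m$, it forms a set $\mathcal B^j$ consisting of $x_k$ and $p$ independent uniform points of $\mathbb B_\epsilon(x_k)$. The direction $d_k$ minimizes

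$$q_k(d)=\rho\max_{y\in\mathcal B^0}\{f(x_k)+\nabla f(y)^Td\}+\sum_{j=1}^m\max_{y\in\mathcal B^j}\max\{c^j(x_k)+\nabla c^j(y)^Td,0\}+\tfrac12d^TH_kd.$$

The eigenvalues of $H_k$ lie in a fixed compact subset of $(0,\infty)$. Put $\Delta_k:=q_k(0)-q_k(d_k)$.

If $\Delta_k\le\nu\epsilon^2$, the iteration is *null*. The iterate is kept, $\epsilon$ is multiplied by $\beta_\epsilon$, and $\rho$ is reduced if $v(x_k)$ exceeds a positive tolerance.

Otherwise the iteration is *serious*. It takes the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ for which $x_k+\alpha d_k$ lowers $\phi_\rho$ by at least $\eta\alpha\Delta_k$. If the data are not $C^1$ near the new point, that point is perturbed by at most $\alpha\|d_k\|$ while this decrease is retained.

Our first example shows that Theorem 3.4(a) is false for this method.

**Example 4.1.** With $x=(s,u)$, minimize $s$ subject to $u=|s|$ and $s\ge-1$. Thus

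$$f=s,\qquad c^1=u-|s|,\qquad c^2=-c^1,\qquad c^3=-1-s.$$

The $u$-component of (1.2) forces $\lambda^1=\lambda^2$, and then the $s$-component forces $\lambda^3=1$. The only feasible point satisfying (1.2) is therefore the minimizer $(-1,1)$. The same calculation shows that there are no degenerate points. Almost every bounded run of Algorithm 2.1 thus converges to the minimizer.

Now run SQP-GS with $\rho=\frac1{10}$, $\gamma=\frac12$, $H_k=I$, and $x_0=\frac\rho6(1,1)$. Suppose $x_k=4^{-i}x_0$. If $\mathcal B^2$ contains a point with $s<0$, then $d_k=0$, because

$$\rho(1,0)+\tfrac\rho2(-1,1)+\tfrac\rho2(-1,-1)=0.$$

Otherwise, the same identity shows that $d_k=-\frac\rho2(1,1)$, and $\Delta_k=\rho^2/4$. A stepsize $\alpha\ge4^{-i}/2$ then creates a violation of at least $\rho\alpha/3$ and lowers $\rho f$ by only $\rho^2\alpha/2$, so it is rejected. The stepsize $4^{-i}/4$ is acceptable and leads to $x_k/4$.

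The second situation has conditional probability at least $2^{-p}$ in every iteration, and it produces only finitely many null iterations. Hence, almost surely, $\rho$ is never reduced and $x_k\to(0,0)$, where (1.2) fails.

We next show that the exponent in the tolerance $\nu\epsilon^2$ is exactly the point at which convergence to a single limit is lost.

**Theorem 4.2.** *(i) Let the data be locally Lipschitz and tame, and replace $\nu\epsilon^2$ by $\nu\epsilon^\sigma$ with $0<\sigma<2$. Then every bounded run of SQP-GS in which $\rho$ is eventually constant has finite length.*

*(ii) Keep the tolerance $\nu\epsilon^2$, let $\rho=1$ initially, and fix any $p\ge6$, $\nu>0$, and $\eta,\gamma,\beta_\epsilon\in(0,1)$. There is a locally Lipschitz semialgebraic problem with $n=5$ and $m=2$ that has the following property. For each $\pi<1$, one can choose $x_0$, $\epsilon_0$, and uniformly positive definite and bounded matrices $H_k$ depending only on $x_k$ so that, with probability at least $\pi$, the parameter $\rho$ is constant and $\{x_k\}$ is bounded but does not converge.*

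*Proof of (i).* The optimality conditions for $q_k$ give $\lambda\in[0,1]^m$ and $g^j\in\operatorname{conv}\nabla c^j(\mathcal B^j)$ with

$$\rho g^0+\sum_{j\ge1}\lambda^jg^j=-H_kd_k,\qquad\Delta_k=\tfrac12d_k^TH_kd_k+v(x_k)-\lambda^Tc(x_k).$$

Once $\rho$ is constant, let $t_k:=\phi_\rho(x_k)-\lim_i\phi_\rho(x_i)\ge0$. Apply Lemma 3.9 to this combination of gradients. Take $\omega^0=\rho$, the other $\omega^j$ as in Step 1, and $b>\max\{\frac12,\frac\sigma2\}$. Then $R\le C\epsilon+\Delta_k$ and $\|g\|\le C\sqrt{\Delta_k}$.

In a serious iteration, $\epsilon\le C\Delta_k^{1/\sigma}$, so $t_k^\vartheta\le C\sqrt{\Delta_k}$ for some $\vartheta\in(0,1)$. Since $t_k-t_{k+1}\ge\eta\alpha\Delta_k$,

$$\|x_{k+1}-x_k\|\le C\alpha\sqrt{\Delta_k}\le C\,t_k^{-\vartheta}(t_k-t_{k+1})\le C\big(t_k^{1-\vartheta}-t_{k+1}^{1-\vartheta}\big).$$

Summing proves (i). ∎

*Proof of (ii).* The iterates will descend slowly in a groove that is too narrow to be sampled. Meanwhile, two redundant constraints will take turns pushing them sideways. Notation in this proof is local.

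*The problem.* Write $x=(s,u,w,y,z)$, put $M:=16\sqrt\nu/\beta_\epsilon$, and define

$$T:=\max\{0,\min\{z^{13},\,2z^{13}-\sqrt{u^2+w^2}\}\},\qquad f:=z^8-T,$$

$$c^\pm:=\min\{0,\max\{Mu+z^8,\,-2z^8(1\pm s)\}\}-\min\{T,\max\{\mp y,0\}\}.$$

Since $c^\pm\le0$ everywhere, $\rho$ stays equal to $1$ and $\phi_\rho=f$. Start at $x_0=(0,0,0,z_0^9,z_0)$ with $\epsilon_0=z_0^8/\sqrt\nu$, where $z_0>0$ is small. Below, $o(1)$ refers to $z_0\to0$, uniformly in $k$.

Put $r:=\sqrt\nu\,\epsilon/z^8$. We say that the run *fails* at the first iteration in which $r>2$ or a sample point lies in the tube $\{\sqrt{u^2+w^2}\le2z^{13}\}$. We show by induction that, up to and including that iteration,

$$u=0,\quad|s|\le\tfrac14,\quad|w|<z^{13},\quad\tfrac{z^9}{52}\le|y|\le\tfrac{3z^9}\gamma,\quad0<z\le z_0,\quad r\ge\tfrac{\beta_\epsilon}2. \tag{4.1}$$

*The matrices.* Let $\varsigma:=\operatorname{sign}y$, and fix $\varpi\in(\gamma,1)$. Let $\bar\alpha$ be the power of $\gamma$ for which $\zeta:=8z^7\bar\alpha\in(z^9,z^9/\gamma]$. Put $\bar w:=-\varpi z^{13}$ if $w\ge0$, and $\bar w:=\varpi z^{13}$ otherwise. Define

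$$\kappa_w:=\frac{w-\bar w}\zeta,\qquad\kappa_y:=\begin{cases}\gamma y/(4z^9)&\text{if }|y|>z^9/26,\\ \varsigma&\text{if }|y|\le z^9/26\text{ and }\varsigma s\ge\frac18,\\ 0&\text{otherwise,}\end{cases}$$

$$d^TH_kd:=d_s^2+d_u^2+d_z^2+(d_w-\kappa_wd_z)^2+(d_y-\kappa_yd_z)^2.$$

Under (4.1), $|\kappa_w|,|\kappa_y|\le1$, so the eigenvalue bounds hold. At points violating the conditions on $x$ in (4.1), take $H_k=I$.

*The direction.* Consider an iteration before failure. Near the iterate, $f=z^8-z^{13}$, $c^\varsigma=0$, and $c^{-\varsigma}=-z^{13}$. Near the sample points, $T=0$. No gradient in the subproblem has a $w$- or $y$-component, so $d_w=\kappa_wd_z$ and $d_y=\kappa_yd_z$. The remaining problem in $\hat d=(d_s,d_u,d_z)$ has the identity as its Hessian.

All the gradients of $f$ are of the form $(8+o(1))z^7e_z$. Let $A$ be the least of their coefficients. At a sample point $x'$, the gradient of $c^\pm$ is one of

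$$0,\qquad Me_u+8z'^7e_z,\qquad-16z'^7(1\pm s')(e_z\pm a'e_s),\quad\text{where }a':=\frac{z'}{8(1\pm s')}.$$

Call the point *far* in the third case.

*Case 1: no sample point for $c^\varsigma$ is far.* Then $\hat d=-Ae_z$. Indeed, this vector minimizes the model without its penalty terms, and those terms vanish at it. For $c^{-\varsigma}$, this is because its linearizations equal $-z^{13}+O(z^{14})$.

*Case 2: some sample point for $c^\varsigma$ is far.* Let $a$ be the least value of $a'$ among these points. Then

$$\hat d=\frac{Aa}{1+a^2}(\varsigma e_s-ae_z).$$

To check this, note that all linearized constraints are nonpositive at $\hat d$ and that the one attaining $a$ is zero. Moreover, $Ae_z+\hat d=\frac A{1+a^2}(e_z+\varsigma ae_s)$. This is cancelled by the gradient in that constraint, with multiplier $(1+o(1))/(2+2\varsigma s)\in(0,1)$. Since $|s|\le\frac14$, in Case 2 we have

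$$\tfrac12z^8\le\varsigma d_s\le2z^8,\qquad\tfrac1{13}z^9\le-d_z\le\tfrac14z^9,\qquad\tfrac14z^{16}\le\Delta_k\le z^{16}. \tag{4.2}$$

In both cases, $\Delta_k=A|d_z|/2\ge z^{16}/4$. A null iteration therefore requires $r\ge\frac12$, and it preserves (4.1).

*The line search.* A trial step lowers $z$ by $\delta:=\alpha|d_z|=O(z^7)$ and moves $w$ to $w_+=w+(\delta/\zeta)(\bar w-w)$. If $|w_+|<(z-\delta)^{13}$, then $f$ falls by $(2+o(1))\alpha\Delta_k$, so the step is acceptable.

In Case 2, this applies to $\alpha=1$, since $\delta/\zeta\in[\gamma/13,1/4]$. In Case 1, it applies to $\alpha=\bar\alpha$, since then $w_+=\bar w+o(z^{13})$. Larger stepsizes in Case 1 give $|w_+|\ge(\varpi/\gamma+o(1))z^{13}$. Then $T$ drops by at least a fixed multiple of $z^{13}$, while $z^8$ drops by only $O(z^{14})$. These stepsizes are rejected.

Every serious step therefore has

$$z^9/13\le\delta\le2z^9/\gamma. \tag{4.3}$$

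It increases $r$ and preserves the conditions on $u$, $w$, and $z$ in (4.1).

The coordinate $y$ moves to $y-\kappa_y\delta$. In the first branch of $\kappa_y$, it is multiplied by a factor in $[\frac12,1-\gamma/52]$. In the second branch, it changes sign, and its new modulus lies in $[z^9/26,2z^9/\gamma]$. In the third branch, it is unchanged. The bounds on $y$ thus persist, so the data are smooth near the new point and no perturbation is made.

The coordinate $s$ moves only in the direction $\varsigma$, by at most $2z^8$ per step. Once $\varsigma s\ge\frac18$, the first branch can apply only a bounded number of times before $\varsigma$ changes sign. Hence $|s|\le\frac18+o(1)$, and the induction is complete.

*The probability of failure.* While $\beta_\epsilon/2\le r\le2$, the tube occupies a fraction $O(z^{26}/\epsilon^2)=O(z^{10})$ of the sampling ball. By (4.3), the sum of $z_k^{10}$ over serious iterations is at most $13z_0^2$. The sum over null iterations is $O(z_0^{10})$, because $z^{10}=O(\epsilon^{5/4})$. Failure through sampling the tube therefore has probability $O(z_0^2)$.

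Let $E_k$ be the event that the first sample point for $c^\varsigma$ has $u$-coordinate less than $u_k-\epsilon/2$. After failure, use $c^+$ in this definition. These events are independent and have a common probability $\pi_0>0$. Before failure, $E_k$ implies Case 2, since $Mu'<-8rz^8/\beta_\epsilon\le-4z^8$. If also $r\ge1$, the iteration is null by (4.2).

When a radius $\epsilon$ is first used, $r\le\max\{1,2\beta_\epsilon\}<2$. Each serious step multiplies $r$ by $1+O(\epsilon)$. For $r$ to exceed $2$ at this radius, at least $C/\epsilon$ consecutive events $E_k$ must therefore fail to occur, starting from the first iteration at this radius with $r\ge1$. Here $C>0$ is independent of $z_0$. The total probability of this is at most

$$\sum_{l\ge0}(1-\pi_0)^{C/(\epsilon_0\beta_\epsilon^l)}=o(1).$$

For small $z_0$, then, the run never fails with probability at least $\pi$.

*Oscillation.* Suppose the run never fails. By (4.3), $z_k^{-8}\le z_0^{-8}+O(k)$. The events $E_k$ almost surely occur with positive density, so the sum of $z_k^8$ over their occurrences diverges. Null iterations contribute only $O(\epsilon_0)$ to this sum. By (4.2), $\sum_k|s_{k+1}-s_k|=\infty$.

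As $s_k$ is bounded and moves only in the direction $\varsigma$, the sign $\varsigma$ changes infinitely often. It does so only when $\varsigma s\ge\frac18$. Hence $\limsup_ks_k\ge\frac18$ and $\liminf_ks_k\le-\frac18$. ∎

## 5. Conclusion.

Sampling the Lagrangian, in place of each problem function, gives a smaller subproblem and a stronger optimality condition. For locally Lipschitz data, almost every bounded run in which the penalty parameter settles has only feasible cluster points, and they all satisfy Clarke's multiplier rule. For tame data and $\sigma<2$, almost every bounded run converges, whether or not the penalty parameter settles.

Our rates are qualitative. The exponents are small, and we prove no rate for the iterates when $\rho_k\to0$. We have not studied the local behavior of the step (2.4) or tested the algorithm numerically. Finally, Example 4.1 uses a special starting point, and Theorem 4.2(ii) uses specially chosen matrices. We do not know whether the oscillation can occur with $H_k=I$.
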